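# The Price of Speedy Model Selection for Totally Positive Copula Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Speedy model selection ranks the edges of a copula network by Spearman's rho rather than by their expected log-likelihood, the mutual information. This is justified within one concordance-ordered family of totally positive (TP2) copula densities. We determine how well the idea can work when the family is unknown. For every TP2 copula density, the mutual information is within one bit of $-E\log(2e|U-V|)$. Conversely, no fixed finite list of linear rank statistics with square-integrable kernels, however it is post-processed, has a smaller worst-case additive error on this class than this single statistic, optimally centered. The optimal error lies between 0.55 and 1 bit, whereas the error of Spearman's rho is infinite. For a variable with $k$ parents, a multivariate TP2 copula density, and kernels in $L^{k+1}$, the optimal error is of order $\log(2k)$. All of these results concern population values.

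## 1 Introduction

Learning the structure of a graphical model requires scoring many candidate edges. In a copula network [Kirshner, 2007, Elidan, 2010], the large-sample score of an edge is its negative copula entropy, that is, the mutual information of its endpoints. Computing this score normally means fitting a copula to every candidate pair.

Elidan [2012] proposed ranking edges by Spearman's $\rho_s$ instead. Tenzer and Elidan [2013] proved that the mutual information is monotone in $\rho_s$ within any family that is ordered by concordance and has TP2 densities, and later treated further parametric families [Tenzer and Elidan, 2016]. These theorems do not compare edges from *different* families. Their speedy model selection (SMS) method therefore uses one characteristic curve per family, calibrated by a prior. They close by asking for other efficient proxies, and suggest the Schweizer–Wolff sigma.

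In this work we find the limit of this program for linear rank statistics, the statistics that average a fixed function of the ranks. Spearman's $\rho_s=1-6E(U-V)^2$ is one of them. We show that replacing its square by a logarithm is optimal.

First, we prove that $-E\log|U-V|$ determines the mutual information of every TP2 copula density to within one bit. Thus one straight line serves as an approximate characteristic curve for all TP2 families.

Second, and centrally, we prove an exactly matching lower bound. Take any finite list of linear rank statistics with square-integrable kernels. We construct two TP2 copulas that agree on the whole list, and whose scores differ by an amount arbitrarily close to the full uncertainty left by the logarithmic statistic. Neither additional statistics of this kind nor a better prior can improve its worst-case error.

Third, we consider $k$ parents under multivariate total positivity. The logarithmic distance to the *nearest* parent has error $O(\log 2k)$, and every finite list of kernels in $L^{k+1}$ has error $\Omega(\log 2k)$.

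## 2 Background

We first define the scores and proxies of interest, and then recall the facts about total positivity that we need. Logarithms are natural, so one bit is $\log 2$.

### 2.1 Scores and Rank Statistics

Let $d=k+1$. A *copula density* is a probability density $c$ on $[0,1)^d$ with uniform univariate marginals. We write $(U,V)\sim c$, where $U$ is the child and $V=(V_1,\dots,V_k)$ are its parents. The *score* $I(c)$ is the mutual information between $U$ and $V$. For $k=1$ it equals $\int c\log c$. With unrestricted local conditional densities, the optimal expected log-likelihood of a network is the sum of these scores, up to terms that do not depend on the graph [Koller and Friedman, 2009].

**Definition 2.1:** A list of kernels $J=(J_1,\dots,J_m)$ in $L^d([0,1)^d)$ defines the *linear rank statistics* $T(c)=\int Jc\in\mathbf R^m$.

For $k=1$ the kernels are simply square-integrable. Up to additive constants, examples include Spearman's $\rho_s$ and footrule, Gini's gamma, the normal scores correlation, and the cell masses of any fixed histogram.

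**Definition 2.2:** The *logarithmic rank distance statistic* is
$$\lambda(c)=-E\log\min_{j\le k}|U-V_j|.$$

Its kernel lies in $L^p$ for every finite $p$. Given the ranks of $M$ samples, its empirical version takes $O(kM)$ operations. If normalized rank distances are truncated below at $M^{-1/4}$, this version is consistent. Indeed, the truncated logarithm is $M^{1/4}$-Lipschitz, while the normalized ranks have uniform error $O(\sqrt{\log M/M})$ almost surely.

### 2.2 Total Positivity and Ordinal Sums

**Definition 2.3:** A nonnegative function $c$ is *MTP2* if $c(x)c(y)\le c(x\wedge y)c(x\vee y)$ for all $x,y$, where $\wedge,\vee$ are the coordinatewise minimum and maximum. In two variables we say *TP2*. The class of MTP2 copula densities on $[0,1)^{k+1}$ is denoted by $\mathcal C_k$.

We use the following facts [Karlin and Rinott, 1980]:

- Products and marginals of MTP2 functions are MTP2.
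- A smooth positive function is MTP2 if all mixed second derivatives of its logarithm are nonnegative.
- If $V$ has an MTP2 density, then $P(V\le x)\ge\prod_jP(V_j\le x_j)$.

**Definition 2.4:** The *ambiguity* of a list $J$ is
$$\operatorname{Amb}(J)=\sup\{I(c)-I(c'):\ c,c'\in\mathcal C_k\text{ bounded},\ T(c)=T(c')\}.$$

Any function of $T(c)$, used as an approximation of $I(c)$, has worst-case error at least $\operatorname{Amb}(J)/2$. We write $\operatorname{Amb}(\lambda)$ for the ambiguity of the kernel of $\lambda$.

For an interval $R=[x,x+s)$, put $c^R(z)=s^{-k}c((z-x\mathbf 1)/s)$ on $R^d$, and zero elsewhere. This rescaling preserves the $L^{d/k}$ norm, which is dual to the $L^d$ norm. Suppose that $R_1,\dots,R_n$ partition $[0,1)$ and that $c_1,\dots,c_n\in\mathcal C_k$. The *ordinal sum* $\sum_rc_r^{R_r}$ is in $\mathcal C_k$, because points of different blocks are ordered. Both $U$ and $V$ determine the block, so
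$$I\Big(\sum_r c_r^{R_r}\Big)=\sum_r|R_r|\big(I(c_r)-\log|R_r|\big).\tag{1}$$

Call a density *regular* if it is bounded away from $0$ and $\infty$ and is either continuous or constant on the cells of a grid. The following routine reduction is proved in the Appendix.

**Lemma 2.5:** *For every $c\in\mathcal C_k$ there are regular $c_n\in\mathcal C_k$ with $I(c_n)\to I(c)$ and $\lambda(c_n)\to\lambda(c)$ in $[0,\infty]$.*

## 3 The Copula Entropy and the Logarithmic Rank Distance

In this section $k=1$. We prove the one-bit approximation, give examples, and discuss related bounds.

### 3.1 TP2 Density Implies a One-Bit Approximation

For a regular $c\in\mathcal C_1$ define
$$a(u,v)=P(V\le v\mid U=u),\qquad b(u,v)=P(U\le u\mid V=v),\qquad h(u)=P(U\le u<V).$$
The variable $a(U,V)$ is uniform given $U$, and $b(U,V)$ is uniform given $V$. Let $\beta=b$ if $v>u$ and $\beta=1-b$ otherwise. Then
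$$P(\beta(U,V)\le y)\le 2y.\tag{2}$$

For fixed $u\in(0,1)$, let $q$ be the inverse of $a(u,\cdot)$, let $p=a(u,u)$, and write $\beta_u(t)=\beta(u,q(t))$. Finally, set $Z=c(U,V)|U-V|$, so that $\lambda(c)-I(c)=E\log(1/Z)$.

**Lemma 3.1:** *Let $c\in\mathcal C_1$ be regular, $v\ne u$, and $t=a(u,v)$. Then*
$$\beta_u(t)|t-p|\le c(u,v)\min\{|u-v|,h(u)\},\qquad c(u,v)\max\{|u-v|,h(u)\}\le1,\tag{3}$$
$$c(u,v)|u-v|\ge\beta_u(t)\Big|\int_p^t\frac{ds}{\beta_u(s)}\Big|.\tag{4}$$
*Moreover, $P(Z\ge y)\le1-y$ for $0\le y\le1$.*

**Proof:** By TP2, $b/c=\int_0^u c(s,v)/c(u,v)\,ds$ is nonincreasing in $v$, and $(1-b)/c$ is nondecreasing in $v$. In particular, $b$ is nonincreasing in $v$. By symmetry, $a$ is nonincreasing in $u$.

Let $f(t)$ and $g(t)$ be these two ratios at $v=q(t)$. Then $q'=1/c=f+g$, with $f$ nonincreasing and $g$ nondecreasing. A change of variables gives $\int_0^tg=P(U>u,V\le v)$ and $\int_t^1f=P(U\le u,V>v)$. Hence
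$$q(t)-u=\int_0^tg-\int_t^1f,\qquad h(u)=\int_0^pg=\int_p^1f.$$

For $t>p$, both $q(t)-u$ and $h(u)$ are at most $\int_0^tg\le tq'(t)$. For $t<p$, both $u-q(t)$ and $h(u)$ are at most $\int_t^1f\le(1-t)q'(t)$. This proves the second part of (3).

For $t>p$ we have $q'=f/\beta_u$, and therefore
$$q(t)-u\ge f(t)\int_p^t\frac{ds}{\beta_u(s)},\qquad h(u)\ge f(t)(t-p).$$
Dividing by $q'(t)$ and using $\beta_u\le1$ gives (4) and the first part of (3). For $t<p$ the same argument applies with $g$ in place of $f$.

For the last claim, let $S=\{t:|q(t)-u|\ge yq'(t)\}$. If $t_1<p<t_2$ both lie in $S$, then
$$y\big(q'(t_1)+q'(t_2)\big)\le q(t_2)-q(t_1)\le(t_2-t_1)\big(f(t_1)+g(t_2)\big),$$
so $t_2-t_1\ge y$. The bounds above also show that $t\ge y$ on $S\cap(p,1)$ and $t\le1-y$ on $S\cap(0,p)$. In all cases $S\setminus\{p\}$ misses an open subinterval of $[0,1]$ of length $y$. Thus $P(Z\ge y\mid U=u)\le1-y$. ∎

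**Theorem 3.2:** *For every $c\in\mathcal C_1$, with infinite values allowed,*
$$I(c)+1\le\lambda(c)\le I(c)+1+2\log2.$$
*In particular, if $I(c)$ is finite, it is within one bit of $-E\log(2e|U-V|)$.*

**Proof:** By Lemma 2.5 we may assume that $c$ is regular.

**First inequality.** By Lemma 3.1, $Z$ is stochastically smaller than a uniform variable. Hence $E\log(1/Z)\ge1$.

**Second inequality.** Condition on $U=u$ and on the sign of $V-U$. Let $\sigma$ be the conditional probability of that sign given $U=u$, so $\sigma$ is $1-p$ or $p$. Then $\xi=|a(U,V)-p|/\sigma$ is uniform on $(0,1)$, and $\ell=\log(1/\beta)$ is a function of $\xi$. By (4) and Jensen's inequality,
$$\log Z\ge-\ell(\xi)+\log\sigma+\log\xi+\frac1\xi\int_0^\xi\ell(s)\,ds.$$
The last term has conditional mean $\int_0^1\ell(s)\log(1/s)\,ds$, as in the usual proof of the Pólya–Knopp inequality. Removing the conditioning,
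$$E\log(1/Z)\le1+E\log(1/\sigma)+E[(1+\log\xi)\,\ell].\tag{5}$$

We split the last expectation at $\xi=1/e$. Let $r=b(U,U)$ if $V>U$ and $r=1-b(U,U)$ otherwise. Monotonicity of $b$ gives $\beta\le r$. Given $U$, the two values of $r$ sum to one, so Gibbs' inequality gives $E\log(1/r)\ge E\log(1/\sigma)$. Since $\int_0^{1/e}(1+\log s)\,ds=-1/e$,
$$E[(1+\log\xi)\,\ell;\ \xi<1/e]\le-e^{-1}E\log(1/\sigma).$$

By (2), the $s$-quantile of $\ell$ is at most $\log(2/(1-s))$. The rearrangement inequality then gives
$$E[(1+\log\xi)\,\ell;\ \xi\ge1/e]\le\int_{1/e}^1(1+\log s)\log\frac2{1-s}\,ds=e^{-1}\log2+\kappa.$$
Expanding $\log(1/(1-s))$ in its power series,
$$\kappa=\frac{\pi^2}6-1+\sum_{n\ge1}\frac{e^{-(n+1)}}{n(n+1)^2}<0.645+0.04<\log2.$$
Finally, $E\log(1/\sigma)$ is an average of binary entropies, so it is at most $\log 2$. Thus (5) is at most $1+\log2+\kappa$. ∎

### 3.2 Examples

Write $\Delta(c)=\lambda(c)-I(c)$ and define
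$$w=\sup\Delta-\inf\Delta,$$
where both extrema are over $c\in\mathcal C_1$ with finite score. By Lemma 2.5, restricting to bounded densities changes neither extremum. Theorem 3.2 gives $w\le2\log2$.

**Example 3.3:** The independence copula has $\Delta=3/2$. For $L>0$ consider
$$c_L(u,v)=\frac{L\cosh(L(u\wedge v))\cosh(L(1-u\vee v))}{\sinh L}.$$
Its marginals are uniform. It has the form $\psi(u)\psi(v)\phi(u\wedge v)$ with $\phi$ positive and increasing, so it is TP2. For $0<u<1$, we have $c_L(u,u+z/L)/L\to e^{-|z|}/2$ as $L\to\infty$. Since $Z\le1$ by (3), Fatou's lemma gives
$$\liminf_{L\to\infty}\Delta(c_L)\ge\int\tfrac12e^{-|z|}\big(\log2+|z|-\log|z|\big)dz=1+\log2+\gamma,$$
where $\gamma$ is Euler's constant. Therefore
$$0.77<\log2+\gamma-\tfrac12\le w\le2\log2.\tag{6}$$

**Example 3.4:** An ordinal sum of independence copulas with block lengths $s_r$ has $\rho_s=1-\sum s_r^3$. Take one block of length $x$ and $N\ge3$ equal blocks filling the rest. Some $x\le4^{-1/3}$ gives $\rho_s=3/4$, and then $I\ge\frac13\log N$ by (1). Two equal blocks also give $\rho_s=3/4$, but with $I=\log2$. Thus Spearman's $\rho_s$ has infinite ambiguity. The same holds for the Schweizer–Wolff sigma, which equals $\rho_s$ on positively quadrant dependent copulas.

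### 3.3 Related Bounds

Lower bounds on the mutual information in terms of rank quantities are well known. Meeuwissen and Bedford [1997] found the least informative copula with a given $\rho_s$. Butucea et al. [2015] found the least informative copula with a given diagonal section. Its information is $-\int\log h$ up to a bounded term, and our use of $h$ as a local scale follows their work. Neither result bounds the information of a general copula from above.

Two-sided comparisons of entropy and moments are known for log-concave variables [Bobkov and Madiman, 2011, Marsiglietti and Kostina, 2018, Madiman et al., 2021]. These correspond to translation-invariant TP2 kernels $f(v-u)$. Theorem 3.2 allows both the shape and the scale of the conditional law to vary with $u$. The monotonicity of $f$ and $g$ in Lemma 3.1 is a form of the known concavity of ROC curves under the likelihood ratio order [Dümbgen and Mösching, 2023].

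## 4 A Matching Lower Bound

One might hope to shrink the window $w$ by computing several statistics per edge. We now show that this is impossible. The construction is given for general $k$, since it is used again in Section 5.

### 4.1 Hiding Information from Finitely Many Statistics

As in moment-matching lower bounds for entropy estimation (e.g., Han et al. [2020]), we start from two random models with the same average. The difficulty is that mixtures of MTP2 densities need not be MTP2. We therefore place the components of each mixture side by side along the diagonal, using the following result of Stromquist and Woodall [1985].

**Theorem 4.1:** *Given $n$ finite nonatomic Borel measures on an interval and $\alpha\in[0,1]$, some union of at most $n$ subintervals carries exactly the fraction $\alpha$ of each measure.*

**Definition 4.2:** A *random tile* is a random pair $(c,s)$, where $c$ is a bounded member of $\mathcal C_k$ and $s\in(0,1]$. We require that $\|c\|_{d/k}\le B$ for a constant $B$, and that $Es^{-k/d}<\infty$. Its *displacement* is the random vector $s(V-U\mathbf1)$, where $(U,V)\sim c$ given $(c,s)$. Its *value* is $E[I(c)-\log s]$.

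The value is finite, since Jensen's inequality gives $I(c)\le\int c\log c\le d\log B$.

**Lemma 4.3:** *Suppose that two random tiles have identically distributed displacements and values $\nu_0,\nu_1$. Then $\operatorname{Amb}(J)\ge\nu_0-\nu_1$ for every finite list $J$ in $L^d$.*

**Proof:** We first match the statistics approximately, and then correct the remaining error.

**Approximate matching.** Fix an interval $Q\subset[0,1)$ and $\varepsilon<1/e$, and extend $J$ by zero outside the cube. For $i\in\{0,1\}$, draw $(c,s)$ from tile $i$. Partition the line into intervals $R$ of length $\varepsilon s$ with a uniformly random shift, and put $g=\sum_Rc^R$. The average of $g(u,v)$ over the shift is
$$(\varepsilon s)^{-k}\int c\Big(t,\ t\mathbf1+\frac{v-u\mathbf1}{\varepsilon s}\Big)dt.$$
Thus $Eg(u,v)$ is the density of $\varepsilon$ times the displacement, evaluated at $v-u\mathbf 1$. It is the same for both tiles almost everywhere.

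Consider the random function
$$\varphi(u)=\Big(\int J(u,v)g(u,v)\,dv,\ \ I(c)-\log(\varepsilon s)\Big)\in\mathbf R^{m+1}.$$
On the unit cube, $\|g\|_{d/k}\le B(2+1/(\varepsilon s))^{k/d}$, so $E\int_Q|\varphi|<\infty$ by Hölder's inequality. The first $m$ coordinates of $E\int_Q\varphi$ do not depend on $i$. The last coordinate is $|Q|(\nu_i-\log\varepsilon)$.

The mean of a finite-dimensional random vector lies in the convex hull of its values. By Carathéodory's theorem there are $m+2$ realizations $\varphi_r$ and convex weights $\alpha_r$ with
$$E\int_Q\varphi=\sum_r\alpha_r\int_Q\varphi_r.$$
Apply Theorem 4.1 to the positive and negative parts of all coordinates of all the $\varphi_r$, with fraction $\alpha_1$. Remove the resulting set, concatenate what remains, and repeat with the renormalized remaining weights. This partitions $Q$ into sets $Q_r$ with $\int_{Q_r}\varphi_r=\alpha_r\int_Q\varphi_r$. The total number of intervals making up these sets is bounded in terms of $m$ alone.

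On each interval of $Q_r$, keep those blocks of the $r$-th realization that lie entirely inside it. At most two pieces are left over, each contained in one block. Fill each such piece with a rescaled independence copula.

We compare the statistics of this ordinal sum, and its contribution to (1), with $\sum_r\int_{Q_r}\varphi_r$. Only the leftover pieces matter. By Hölder's inequality, each changes the statistics by at most
$$(B+1)\,\big\|J\,\mathbf 1\{\max z-\min z\le\varepsilon\}\big\|_d.$$
Each changes the contribution to (1) by at most $\varepsilon d\log B+2\varepsilon\log(1/\varepsilon)$. Both bounds tend to zero with $\varepsilon$, while the number of pieces stays bounded.

We have obtained finite ordinal sums $g_0,g_1$ on $Q$, with blocks of length at most $\varepsilon$, such that $T(g_0-g_1)\to0$. Their contributions to (1) differ by $|Q|(\nu_0-\nu_1)+o(1)$.

**Exact matching.** Call $f\in L^{d/k}$ *balanced* if all its univariate marginals vanish. Let $\mathcal V_\delta\subset\mathbf R^m$ be the span of the vectors $T(f)$, for balanced $f$ supported in a cube $R^d$ with $R\subset[0,1)$ and $|R|\le\delta$. These subspaces decrease as $\delta$ decreases, so they equal a fixed $\mathcal V$ for all small $\delta$.

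Fix such a $\delta$. A basis of $\mathcal V$ uses at most $m$ intervals $R$. Their union consists of disjoint intervals $S_1,\dots,S_n$ of total length at most $m\delta$. The range of the continuous linear map
$$(f_1,\dots,f_n)\mapsto T\Big(\sum_lf_l^{S_l}\Big),$$
defined on tuples of balanced functions, contains $\mathcal V$.

Balanced polynomials are dense among balanced functions. Indeed, subtracting the $d$ marginals of $f$ and adding $k\int f$ is a bounded projection onto the balanced functions, and it preserves polynomials. Since subspaces of $\mathbf R^m$ are closed, polynomials attain the whole range. Hence there are balanced polynomials $f_{l,x}$, depending linearly on $x\in\mathcal V$, with $T(\sum_lf_{l,x}^{S_l})=x$.

Let $c_*(z)=1+\theta\sum_{i<j}(2z_i-1)(2z_j-1)$. For a small fixed $\theta>0$, this copula density is positive on the closed cube, and all mixed second derivatives of $\log c_*$ are strictly positive there. Thus $c_*+f_{l,x}\in\mathcal C_k$ for all small $x$.

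Now apply the first part to each interval of $[0,1)\setminus\bigcup S_l$, with $\varepsilon\le\delta$. Let $g_0,g_1$ denote the sums of the results, and put $x=T(g_0-g_1)$, so that $x\to0$ as $\varepsilon\to0$. To see that $x\in\mathcal V$, let $g_*$ be the ordinal sum of independence copulas on the common refinement of the two block partitions. Each $g_i-g_*$ is a sum of balanced functions, each supported on one block of $g_i$. Hence $T(g_i-g_*)\in\mathcal V$ for both $i$.

For small $\varepsilon$, the densities
$$D_0=g_0+\sum_lc_*^{S_l},\qquad D_1=g_1+\sum_l(c_*+f_{l,x})^{S_l}$$
are bounded members of $\mathcal C_k$, and $T(D_0)=T(D_1)$. By (1), as $\varepsilon\to0$,
$$I(D_0)-I(D_1)\to\Big(1-\sum_l|S_l|\Big)(\nu_0-\nu_1).$$
Letting $\delta\to0$ completes the proof. ∎

### 4.2 Optimality of the Logarithmic Rank Distance

Our central result follows by letting each of two copulas supply the scale of the other.

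**Theorem 4.4:** *For $k=1$ and every finite list $J$ of square-integrable kernels,*
$$\operatorname{Amb}(J)\ge w=\operatorname{Amb}(\lambda).$$
*Consequently, the smallest worst-case error with which a function of finitely many such statistics can approximate $I(c)$, over bounded TP2 copula densities, is exactly $w/2$. This error is attained by $\lambda(c)-\frac12(\sup\Delta+\inf\Delta)$, even over all TP2 copula densities with finite score.*

By (6), $w/2$ lies between 0.55 and 1 bit.

**Proof:** Let $c_0,c_1\in\mathcal C_1$ be bounded. Let $W_0,W_1$ be independent, with $W_i$ distributed as $|U-V|$ under $c_i$. Boundedness gives $EW_i^{-1/2}<\infty$.

Tile 0 uses $c_0$ or its transpose, chosen by a fair coin, at scale $W_1$. Tile 1 uses $c_1$ or its transpose at scale $W_0$. Both displacements have the law of $\pm W_0W_1$ with an independent fair sign. The values are
$$\nu_0=I(c_0)+\lambda(c_1),\qquad\nu_1=I(c_1)+\lambda(c_0).$$
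Lemma 4.3 gives $\operatorname{Amb}(J)\ge\Delta(c_1)-\Delta(c_0)$, and the supremum of the right side is $w$. The matching upper bounds for $\lambda$ follow from the definition of $w$. ∎

### 4.3 Learning Copula Trees

Negative dependence is handled by reflection. A density is RR2 if replacing $V$ by $1-V$ makes it TP2. This replacement preserves the score, and the sign of $\rho_s$ tells us when to make it.

**Corollary 4.5:** *Suppose that each pair among $n$ variables has a TP2 or RR2 copula density with finite score. Weight each pair by $\lambda$, after reflecting the RR2 pairs. The maximum spanning tree has total score within $(n-1)w$ of the optimal tree of Chow and Liu [1968].*

**Proof:** For any tree, its total weight minus its total score lies between $(n-1)\inf\Delta$ and $(n-1)\sup\Delta$. Apply this to the two trees. ∎

For a choice between two TP2 edges, the loss $w$ is optimal. Take the two densities supplied by Theorem 4.4 and assign them to the edges in either order. A deterministic rule that sees only the statistics $T$ of the two edges makes the same choice in both cases. In one of them it loses an amount arbitrarily close to $w$.

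## 5 Multiple Parents

Networks richer than trees require the score of a parent set. The same statistic applies, and its error is again optimal, now up to a constant factor.

**Theorem 5.1:** *Let $k\ge1$. Every $c\in\mathcal C_k$ satisfies*
$$I(c)-5\log k-13\le\lambda(c)\le I(c)+3\log k+5.\tag{7}$$
*Conversely, every finite list $J$ in $L^{k+1}$ satisfies*
$$\operatorname{Amb}(J)\ge\max\{w,\ \tfrac12\log k-5\}.$$

**Proof:** Inequality (7) is proved in the Appendix. For the bound $w$, let $V_2,\dots,V_k$ be independent of each other and of $(U,V_1)$. Integrate them out of $J$ and apply Theorem 4.4.

For the other bound, let $c_S$ be the ordinal sum of bivariate independence copulas on $[0,S)$ and $[S,1)$. With probability $1/2$ take $S=0$, meaning no cut. Otherwise draw $S$ with density $6s(1-s)$. Integration gives
$$\bar c(u,v):=Ec_S(u,v)=\tfrac12+\tfrac32\big[(u\wedge v)^2+(1-u\vee v)^2\big].$$
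The derivative $\partial_u\log\bar c$ equals $-3(1-u)/\bar c$ for $v<u$ and $3u/\bar c$ for $v>u$. It is nondecreasing in $v$, so $\bar c$ is TP2.

Let $S_1,\dots,S_k$ be independent copies of $S$. Tile 0 is $\prod_jc_{S_j}(u,v_j)$ and tile 1 is $\prod_j\bar c(u,v_j)$, both at scale one. Both densities are in $\mathcal C_k$. The second is the mean of the first, so the displacements have the same law. If $\ell_j(u)$ is the length of the block of $c_{S_j}$ containing $u$, then Hölder's inequality shows that tile 0 satisfies
$$\int c^{d/k}=\int\prod_j\ell_j(u)^{-1/k}du\le\prod_j\Big(\int\frac{du}{\ell_j(u)}\Big)^{1/k}\le2.$$
It remains to compare the values.

**Value of tile 0.** Given the cuts and $V$, the child is uniform on its cell in the partition formed by all the cuts. Let $\ell(u)$ be the length of the cell containing $u$. By concavity of $6s(1-s)$, each $S_j$ separates $u$ from $u'$ with probability at least $\frac32u(1-u)|u-u'|$. Hence
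$$E\ell(u)\le\int_{\mathbf R}e^{-\frac32ku(1-u)|u-u'|}du'=\frac4{3ku(1-u)}.$$
By Jensen's inequality, $\nu_0=-\int E\log\ell(u)\,du\ge\log(3k/4)-2$.

**Value of tile 1.** We have $\bar c\ge1/2$, and $\bar c$ is 3-Lipschitz in $u$. Bounding relative entropy by the chi-square divergence, the conditional laws $P_u$ of $V$ satisfy $KL(P_u\|P_{u'})\le18k(u-u')^2$. Let $\bar P$ be the average of $P_{u'}$ over the midpoints of $N=\lceil3\sqrt k\,\rceil$ equal cells. Comparing each $u$ with the nearest midpoint gives
$$\nu_1\le\int KL(P_u\|\bar P)\,du\le\log N+\frac{18k}{4N^2}\le\log(4\sqrt k)+\tfrac12.$$

Thus $\nu_0-\nu_1\ge\frac12\log k-5$, and Lemma 4.3 applies. ∎

In particular, suppose that $n$ variables have an MTP2 copula density with finite scores. Among networks with at most $k$ parents per variable, maximize the sum of the statistics $\lambda$, assigning zero to empty parent sets. By (7), the chosen network has total score within $n(8\log k+18)$ of the best such network.

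## 6 Summary and Future Work

We determined how far speedy scoring by linear rank statistics can go under total positivity alone. For TP2 copula densities, one logarithmic statistic gives the edge score to within one bit, and no finite list of square-integrable kernels has a smaller worst-case error. For MTP2 densities with $k$ parents and kernels in $L^{k+1}$, the optimal error is of order $\log(2k)$.

Theorem 4.4 identifies an optimal statistic exactly, but we know the number $w$ only through (6). The constants in Theorem 5.1 are not optimized. The guarantees are additive, so they say little about edges with scores far below one bit. The hard examples are nonparametric and strongly dependent, and do not preclude better proxies for a short list of parametric families. The lower bounds also do not cover general nonlinear functionals of the copula, or lists of statistics that grow with the sample size.

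## 7 Appendix

**Proof of Lemma 2.5:** Average $c$ over dyadic cubes of side $\delta$. The cell masses are MTP2, since they arise by multiplying $c$ by the TP2 indicators $\mathbf 1\{z_i\in\text{cell }n_i\}$ and integrating. The score of the averaged density is the mutual information of the discretized variables, which increases to $I(c)$.

Let $K$ be the kernel of $\lambda$ and $K_\delta$ its cell average. The averaged density has statistic $\int K_\delta c$, and $K_\delta\to K$ wherever $K$ is finite. If $\min_j|u-v_j|\ge4\delta$, then $K_\delta\le K+\log2$. Otherwise, note that a uniform point of any cell has minimal distance at most $\delta y$ with probability at most $2ky$. This gives $K_\delta\le1+\log(2k/\delta)\le K+1+\log(8k)$. So $\int K_\delta c\to\lambda(c)$, by dominated convergence if $\lambda(c)$ is finite and by Fatou's lemma otherwise.

To make all cell masses positive, pass each discretized coordinate independently through a continuous-time symmetric nearest-neighbor walk on the cells, run for a short time. Its transition matrix is positive and doubly stochastic, and it is TP2 [Karlin and McGregor, 1959]. The result is a regular member of $\mathcal C_k$. On a fixed grid, $I$ and $\lambda$ are continuous in the cell masses, which completes the proof. ∎

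**Proof of (7):** By Lemma 2.5, assume that $c$ is regular. Let $c_j,a_j,b_j,h_j,\beta_j$ be the quantities of Section 3.1 for the pair $(U,V_j)$, and put $h=\min_jh_j$. Let $\pi(u\mid v)$ be the conditional density of $U$ given $V=v$, so that $I(c)=E\log\pi(U\mid V)$. We use the following elementary fact, valid for $X>0$ and $B\ge1$:
$$P(X>z)\le Bz^{-\alpha}\text{ for all }z\ge1\quad\Longrightarrow\quad E\log X\le(1+\log B)/\alpha.\tag{8}$$

Set $Y=\min_j\beta_j(U,V_j)\,|a_j(U,V_j)-a_j(U,U)|$. For each $j$, each of the two factors is at most $\sqrt y$ with probability at most $2\sqrt y$. Thus $P(Y\le y)\le4k\sqrt y$, and (8) gives
$$E\log(1/Y)\le2+2\log(4k).\tag{9}$$

**Second inequality.** For every $v$, the function $k^{-1}\sum_jc_j(\cdot,v_j)$ is a probability density. By (3), $c_j(U,V_j)\ge Y/|U-V_j|$. Gibbs' inequality therefore gives
$$I(c)\ge E\log\max_jc_j(U,V_j)-\log k\ge\lambda(c)-E\log(1/Y)-\log k.$$
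Now apply (9).

**First inequality.** By (3), $|U-V_j|\le h_j(U)/Y$ for every $j$. Hence
$$I(c)\le\lambda(c)+E\log(1/Y)+E\log X,\qquad X=\pi(U\mid V)\,h(U).\tag{10}$$
We claim that $P(X>y^{-3})\le5ky$ for $0<y\le1$. Then (8) gives $E\log X\le3+3\log(5k)$, and the result follows from (9) and (10). In proving the claim we may assume $y<1/2$.

The function $h$ is 1-Lipschitz, positive on $(0,1)$, and at most $\min(u,1-u)$. We can therefore partition $(0,1)$ into intervals $R_n=[t_n,t_{n+1})$, $n\in\mathbf Z$, with $\int_{R_n}du/h=y$. In the coordinate $\int du/h$, the function $\log h$ is 1-Lipschitz. Thus
$$|R_n|\le e^y|R_{n+1}|,\qquad\sup_{R_n}h\le e^y|R_n|/y.\tag{11}$$
Define $x^n\in(0,1)^k$ by $a_j(t_{n+2},x^n_j)=y$. Let $G$ be the event that $V\ge x^n$ coordinatewise, where $n$ is the index with $U\in R_n$.

We first show that $P(G^c)\le3ky$. Fix $j$ and define $U^*$ by
$$b_j(U^*,V_j)=b_j(U,V_j)+2y\pmod 1.$$
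The pair $(U^*,V_j)$ has the same law as $(U,V_j)$. By (3), $c_j\le1/h$, so $b_j(\cdot,V_j)$ increases by at most $2y$ on $R_n\cup R_{n+1}$. Hence $U^*\ge t_{n+2}$ unless the addition wraps around, which has probability $2y$. If $U^*\ge t_{n+2}$ and $V_j<x_j^n$, then $a_j(U^*,V_j)\le y$, an event of probability $y$. A union bound over $j$ gives $P(G^c)\le3ky$.

Next, put $L_n(u)=P(V\le x^n\mid U=u)$. For $v\ge x^n\ge v'$ and $s>u$, the MTP2 property gives $c(u,v)c(s,v')\le c(s,v)c(u,v')$. Integrating over $s$ and $v'$ yields
$$\pi(u\mid v)\le r_n(u):=\frac{L_n(u)}{\int_u^1L_n}\qquad\text{for }v\ge x^n.$$
For $s\in R_{n+1}$, the conditional density $c(s,\cdot)$ is MTP2, so $L_n(s)\ge\prod_ja_j(s,x_j^n)\ge y^k$. By (11),
$$\int_{R_n}r_n=\log\Bigg(1+\frac{\int_{R_n}L_n}{\int_{t_{n+1}}^1L_n}\Bigg)\le\log(1+e^yy^{-k})\le1+k\log(1/y)\le k/y.$$
Using (11) again,
$$E[X;G]\le\sum_n\frac{e^y|R_n|}{y}\cdot\frac ky\le\frac{2k}{y^2}.$$
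Markov's inequality now gives $P(X>y^{-3})\le3ky+2ky$, as claimed. ∎
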